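# A Sharp Lower Bound on Analytical Strategies for Elliptic-Orbit Target-Attacker-Defender Games with Isotropic Running Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Gong, Wu, and Shi solved the linear quadratic Target-Attacker-Defender game on elliptic orbits in closed form when the states are penalized only at the terminal epoch. This paper determines how far that solution extends when constant isotropic running state weights are added in the same variables. For position weights, the classification is complete. On any noncircular elliptic orbit, the equilibrium gains are expressible by quadratures exactly when the running weights vanish, or when the control weights are equal and only the defender-attacker separation is penalized along the way. In every other case, no finite formula in algebraic functions, quadratures, and solutions of linear differential equations of order at most seven gives the gains, whereas order eight suffices. The classification persists with proportional velocity weights, except possibly at countably many eccentricities in one range of weights. When both running weights are positive and an associated 2×2 matrix has distinct eigenvalues, the bound also applies to the winning conditions for all initial states with a nonzero in-plane part. The proof shows that the in-plane equation of each nonzero mode has differential Galois group $\mathrm{Sp}_8(\mathbb C)$.

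## 1. Introduction

Linear quadratic (LQ) orbital games are solved through a matrix Riccati equation, and a closed-form solution removes the need for backward integration. On elliptic orbits, the relative motion obeys the Tschauner-Hempel (TH) equations. Sengupta and Vadali [1] solved the power-limited rendezvous problem for these equations analytically, and Fu et al. [2] solved the LQ pursuit-evasion game. Li et al. [3] formulated the Target-Attacker-Defender (TAD) game with a non-maneuvering target on circular orbits. Fu et al. [4] then obtained analytical strategies and winning conditions for it on elliptic orbits. More recently, Drucker and Shaferman [5] enforced a terminal speed analytically in a circular-orbit game.

These closed forms rely on the absence of a running state cost, which decouples the costate equation from the state. In the TAD game, however, capture and interception may occur at any epoch, so it is natural to penalize the distances throughout. Riccati equations with state weights on elliptic orbits are usually integrated numerically [6]. This raises the question of which running weights still permit analytical strategies.

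Differential Galois theory [7] addresses such questions. Orieux et al. [8] used it to prove that the nonlinear minimum-time Kepler problem is not meromorphically integrable, by finding $\mathrm{SL}_2$ in the group of a variational equation along a collision orbit. We know of no corresponding result for LQ problems with TH dynamics. The contributions of this paper are the following.

1. For constant isotropic running position weights and every eccentricity $0<e<1$, we find all TAD games solvable by quadratures. They are the games of Ref. [4] and one further family, which we solve.
2. For all other such weights, we prove that the strategies require linear differential equations of order exactly eight. Theorem 2 also covers proportional velocity weights, apart from a possible countable set of eccentricities in one range of weights. Theorem 3 gives the same bound for the winning conditions under a nondegeneracy assumption.

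The link between Galois groups and reduction of order is due to Singer [9] and Nguyen [10]. Tests based on sums of local exponents and on logarithmic solutions are classical [11, 12]. Identifying a group by eliminating irreducible representations follows Katz [13]. The new part is the analysis of the orbital equations, uniformly in their parameters.

Section 2 formulates the problem and Section 3 gives the constructions. Section 4 proves the lower bounds, Section 5 discusses examples, and Section 6 concludes. The series computations are in the appendices.

## 2. Problem Statement

This section introduces the dynamics, the extended game, and the measure of complexity used for formulas.

### 2.1 Controlled Tschauner-Hempel Equations

Let $f$ be the true anomaly, $0\le e<1$ the eccentricity, and $\rho=1+e\cos f$. Put $\beta=p^3/\mu$, where $p$ is the semilatus rectum and $\mu$ the gravitational parameter. As in Ref. [4], the radial, along-track, and normal coordinates $x,y,z$ are scaled by $\rho$, and primes denote $d/df$. With $\xi=(x,y)^T$, the motion satisfies

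$$
\mathcal L\xi:=\xi''+2\Omega\xi'-\frac3\rho\begin{pmatrix}x\\0\end{pmatrix}=\frac{\beta}{\rho^3}\begin{pmatrix}u_x\\u_y\end{pmatrix},\qquad z''+z=\frac{\beta}{\rho^3}u_z,\qquad \Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}. \tag{1}
$$

Let $A$ and $B$ be the state and input matrices of this six-state system. With $L=\int\rho^{-2}df$, a basis of solutions of $\mathcal L\xi=0$ is [14]

$$
(0,1),\quad(\rho\sin f,(1+\rho)\cos f),\quad(\rho\cos f,-(1+\rho)\sin f),\quad(2-3e\rho L\sin f,-3\rho^2L). \tag{2}
$$

### 2.2 TAD Game with Running State Costs

The target stays at the origin. The attacker's state $X_a$ and the defender's state $x_{da}$ relative to the attacker obey

$$X_a'=AX_a+Bu_a,\qquad x_{da}'=Ax_{da}+B(u_d-u_a).$$

The attacker minimizes, and the defender maximizes,

$$
J=\tfrac12\left[X_a^TS_aX_a-x_{da}^TS_{da}x_{da}\right]_{f_f}+\tfrac12\int_{f_0}^{f_f}\left(q_aX_a^TQX_a-q_dx_{da}^TQx_{da}+r_a|u_a|^2-r_d|u_d|^2\right)df .
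$$

Here $Q=\operatorname{diag}(I_3,\sigma I_3)$, with $q_a,q_d,\sigma\ge0$ and $r_a,r_d>0$. The matrices $S_a,S_{da}$ are diagonal and nonnegative. Position weights correspond to $\sigma=0$, and Ref. [4] treats $q_a=q_d=0$.

Write $X=(X_a,x_{da})$, with costate $\Lambda=(\lambda,\nu)$, and set

$$M=\begin{pmatrix}1/r_a&-1/r_a\\-1/r_a&1/r_a-1/r_d\end{pmatrix},\qquad\Gamma=\operatorname{diag}(q_a,-q_d).$$

The equilibrium controls are $u_a=-B^T(\lambda-\nu)/r_a$ and $u_d=B^T\nu/r_d$, where

$$
X'=(I_2\otimes A)X-(M\otimes BB^T)\Lambda,\qquad \Lambda'=-(\Gamma\otimes Q)X-(I_2\otimes A^T)\Lambda. \tag{3}
$$

Take the matrix solution with $X(f_f)=I$ and $\Lambda(f_f)=\operatorname{diag}(S_a,-S_{da})$. Then $P=\Lambda X^{-1}$ solves the Riccati equation, and the relation $\Lambda=PX$ gives the feedback gains.

We assume that $P$ exists on $[f_0,f_f]$. This always holds for short games. It holds for every horizon if $q_a\ge q_d$ and $S_a\succeq S_{da}$. In that case $J$ is strictly convex in $u_a$ and strictly concave in $u_d$, so an extremal starting from the zero state is zero, and $X(f)$ is never singular.

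### 2.3 Order of an Analytical Solution

Let $w=\exp(if)$ and $F_0=\mathbb C(w)=\mathbb C(\cos f,\sin f)$. A finite set of analytic functions has *order at most* $d\ge1$ if, on some disc, it lies in the last of a finite chain of fields of meromorphic functions $F_0\subset F_1\subset\cdots$. Each step must adjoin one of the following:

1. an element algebraic over the preceding field;
2. the components of a solution of a first-order linear differential system, possibly inhomogeneous, with at most $d$ unknowns and coefficients in the preceding field.

The *order* is the least such $d$. Order one means solvability by quadratures, which allows elementary functions and arbitrarily nested indefinite integrals. Order two also allows Bessel, Mathieu, Heun, and Gauss hypergeometric functions of previously constructed arguments.

## 3. Analytical Strategies for the TAD Game

This section reduces the game to one equation with one modal parameter, and then solves the exceptional family.

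Let $Y$ be the pair of in-plane positions in $X$. Let $\Lambda_r,\Lambda_v$ be the costates of $Y,Y'$. With $M,\Gamma$ acting on the player index, Eq. (3) becomes

$$
\rho^6\mathcal LY=-\beta^2M\Lambda_v,\qquad \Lambda_r=-\Lambda_v'-2\Omega\Lambda_v-\sigma\Gamma Y',\qquad \mathcal L\Lambda_v=\Gamma(Y-\sigma Y'').
$$

The out-of-plane part is analogous and decoupled. The gains determine the rows of $P$ that give $\Lambda_v$, and the middle equation recovers the other rows by differentiation. Hence the gains and $P$ have the same order.

Since $M$ is invertible, the in-plane system is equivalent to

$$
\mathcal L\rho^6\mathcal LY+K(Y-\sigma Y'')=0,\qquad K=\beta^2\begin{pmatrix}q_a/r_a&q_d/r_a\\-q_a/r_a&q_d(1/r_d-1/r_a)\end{pmatrix}. \tag{4}
$$

We have

$$
\det K=\frac{\beta^4q_aq_d}{r_ar_d},\qquad \operatorname{tr}K=\beta^2\left(\frac{q_a-q_d}{r_a}+\frac{q_d}{r_d}\right). \tag{5}
$$

Each eigenvalue $\kappa$ of $K$ gives a *mode equation*

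$$
\mathcal L\rho^6\mathcal L\xi+\kappa(\xi-\sigma\xi'')=0, \tag{6}
$$

which is a first-order system in eight unknowns. Triangularizing $K$ reduces Eq. (4) to two successive equations of this form, the second possibly inhomogeneous. The out-of-plane modes have four unknowns each. Thus $P$ and all equilibrium trajectories have order at most eight.

By Eq. (5), both eigenvalues vanish exactly when

$$
q_a=0\quad\text{and}\quad q_d(r_a-r_d)=0. \tag{7}
$$

The case $q_a=q_d=0$ is solved in Ref. [4]. In the other case, $q_a=0$ and $r_a=r_d=r$. Let $\phi$ be the elementary fundamental matrix of $A$ obtained from Eq. (2), and substitute

$$X_a=\phi\bar X_a,\qquad x_{da}=\phi\bar x_{da},\qquad \lambda=\phi^{-T}\bar\lambda,\qquad \nu=\phi^{-T}\bar\nu .$$

Put $C(f)=r^{-1}\int_{f_f}^f\phi^{-1}BB^T\phi^{-T}$. Equation (3) shows that $\bar\lambda$ is constant and gives, in succession,

$$
\bar x_{da}=\bar x_{da}(f_f)+C\bar\lambda,\qquad
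\bar\nu=\bar\nu(f_f)+q_d\int_{f_f}^f\phi^TQ\phi\,\bar x_{da},\qquad
\bar X_a=\bar X_a(f_f)+\int_{f_f}^fC'(\bar\nu-\bar\lambda). \tag{8}
$$

Therefore $P$ has order one whenever Eq. (7) holds. It also has order one when $e=0$, since Eq. (3) then has constant coefficients.

## 4. Lower Bounds for the Strategies and Winning Conditions

This section shows that the orders obtained above cannot be lowered. We compute the Galois group of Eq. (6) and then return to the game. Until Theorem 2, assume $0<e<1$.

For a linear system over $F_0$, let $V$ be its solution space and $E$ the field generated by its solutions. Let $G\subset\mathrm{GL}(V)$ be the algebraic group of differential automorphisms of $E$ over $F_0$, with identity component $G^\circ$ and Lie algebra $\mathfrak g$. We use these facts from Ref. [7, Chs. 1 and 3].

- The fixed field of $G$ is $F_0$, and that of $G^\circ$ is algebraic over $F_0$. If the system is solvable by quadratures, then $\mathfrak g$ is solvable.
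- At each point of the $w$-sphere, $E$ can be identified over $F_0$ with the field generated by formal solutions there.
- For a differential field $F\supset F_0$ of meromorphic functions, $\operatorname{Gal}(EF/F)$ is the subgroup of $G$ fixing $E\cap F$. If $\tilde F/F$ is Picard-Vessiot, then $\operatorname{Gal}(E\tilde F/\tilde F)$ is normal in $\operatorname{Gal}(EF/F)$, and their quotient is a quotient of $\operatorname{Gal}(\tilde F/F)$.

### 4.1 Local Solutions and a Counting Inequality

Equation (6) has four singular points: $w=0$, $w=\infty$, and the two simple zeros of $\rho$. We use the local parameters $t=w$, $t=1/w$, and $t=f-f_*$ at a zero $f_*$. Define

$$
\delta=i\,m(e)\sqrt{\sigma\kappa},\qquad m(e)=\frac1{2\pi}\int_0^{2\pi}\frac{df}{\rho^3}=\frac{1+e^2/2}{(1-e^2)^{5/2}} .
$$

Call $\kappa\in\mathbb C\setminus\{0\}$ *admissible* if $\sigma=0$ or $\delta\notin\mathbb Q$. Every nonzero $\kappa$ that is not a negative real number is admissible. In Sections 4.1 and 4.2, $\kappa$ is admissible.

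A formal expression has *valuation at least* $\alpha$ if it is a finite sum of terms

$$\exp(q)\,t^{n\delta}(\log t)^l\,\varphi(t).$$

Here $q\in t^{-1/2}\mathbb C[t^{-1/2}]$, $n$ and $l\ge0$ are integers, and $\varphi$ is a Puiseux series with exponents at least $\alpha$. At $w=0,\infty$ we require $q=0$ and $n=0$. Lower bounds on valuations add under multiplication.

**Lemma 1.** *At a zero of $\rho$, Eq. (6) has a formal basis whose $n$th derivatives have valuation at least*

$$-\tfrac34-\tfrac32n\quad(\sigma=0),\qquad \min\{0,\tfrac32-3n\}\quad(\sigma>0).$$

*Differentiating this basis in $\kappa$ lowers the bounds by at most $1/2$ and $2$, respectively. For fixed $e$ and $\sigma$, its exponential factors determine $\kappa$.*

The proof is in Appendix A.

Let $[\xi,\hat\xi]=\xi\cdot\hat\xi'-\xi'\cdot\hat\xi+2\xi\cdot\Omega\hat\xi$, with the bilinear dot product. Its derivative is $\xi\cdot\mathcal L\hat\xi-\hat\xi\cdot\mathcal L\xi$. With $\eta=\rho^6\mathcal L\xi$, it follows that

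$$
\omega(\xi,\hat\xi)=[\xi,\hat\eta]+[\eta,\hat\xi]-\sigma\kappa(\xi\cdot\hat\xi'-\xi'\cdot\hat\xi) \tag{9}
$$

is constant on pairs of solutions of Eq. (6). This form is alternating and nondegenerate, so $G\subset\mathrm{Sp}(V)$.

Put $\epsilon_\pm=\frac12(1,\mp i)^T$ and $\tau=1+4\sigma$, and fix the following data.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $j_k$ | $-2$ | $0$ | $0$ | $2$ |
| $\epsilon_k$ | $\epsilon_+$ | $\epsilon_+$ | $\epsilon_-$ | $\epsilon_-$ |
| $c_k$ | $-2\tau$ | $1$ | $-2$ | $\tau$ |

**Lemma 2.** *At $w=0$, Eq. (6) has a formal basis*

$$a_k=w^{j_k}(\epsilon_k+O(w))+b_k\log w,\qquad b_k=c\,w^{j_k+6}(c_k\epsilon_k+O(w)),$$

*where $c\neq0$ and the remainders are power series with coefficients polynomial in $\kappa$. Moreover:*

1. *The map $N:a_k\mapsto b_k\mapsto0$ belongs to $\mathfrak g$.*
2. *If a solution $\xi$ has a nonzero $a_1$-coefficient, then $\det(\xi,N\xi)\ne0$.*
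3. *We have $\omega(a_k,b_l)=0$ if $j_k+j_l>0$. If $j_k+j_l=0$, its value, up to a common nonzero factor, is $\tau$ for $\{k,l\}=\{1,4\}$, is $1$ for $\{k,l\}=\{2,3\}$, and is $0$ for $k=l$.*

The proof is in Appendix B. The symmetry $(f,y)\mapsto(-f,-y)$ of Eq. (6) gives the same structure at $w=\infty$.

The next lemma connects the four points. It applies to Eq. (4) as well as Eq. (6).

**Lemma 3.** *Let $h\neq0$ be a polynomial in components of solutions and their derivatives, with $h'/h$ fixed by $G^\circ$. Suppose that every conjugate $\gamma h$, $\gamma\in G$, has valuation at least $A_0\in\mathbb Q$ at $w=0,\infty$ and at least $-B_0\in\mathbb Q$ at the zeros of $\rho$. Then $A_0\le B_0$.*

*Proof.* Each $\gamma h$ has an algebraic logarithmic derivative. Locally it is therefore a constant times $\exp(q)t^\alpha(1+\cdots)$, where the dots denote a Puiseux series with positive exponents. Distinct exponentials, powers with distinct exponents modulo $\mathbb Q$, and powers of $\log t$ are independent over Puiseux series. Hence $\alpha$ is a nonnegative integer at ordinary points, lies in $A_0+\mathbb Q_{\ge0}$ at $0,\infty$, and lies in $-B_0+\mathbb Q_{\ge0}+\mathbb Z\delta$ at the zeros of $\rho$.

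Let $h_*$ be the product of $\gamma h$ over representatives of the $n_0$ cosets of $G^\circ$. Then $dh_*/h_*$ is a rational differential in $w$. Its residues sum to zero, so

$$0=2n_0(A_0-B_0)+s+n\delta$$

for some $s\in\mathbb Q_{\ge0}$ and $n\in\mathbb Z$. Admissibility forces $n\delta=0$, and the claim follows. ∎

### 4.2 Galois Group of the Mode Equation

**Step 1: $G^\circ$ acts irreducibly.** Suppose $W$ is a proper nonzero invariant subspace. Passing to its symplectic complement if necessary, assume $m=\dim W\le4$.

Choose a basis of $W$ and form the rows $x,y,x',y',\ldots\in E^m$ of its components. Keep each row that is independent of the earlier ones. If a row is discarded, differentiation shows that its derivative is discarded too. Thus we keep the first $m_1$ rows of $x$-type and the first $m_2$ rows of $y$-type, with $m_1+m_2=m$.

Their determinant $h$ is nonzero, and $G^\circ$ multiplies it by constants. Each conjugate is the same determinant for the $G^\circ$-invariant space $\gamma W$, so the following estimates apply to all conjugates.

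At a zero of $\rho$, Lemma 1 shows that the first one, two, three, or four rows of one type have total valuation at least $-3/4$, $-3$, $-27/4$, or $-27/2$.

At $w=0$ or $\infty$, differentiation in $f$ does not lower valuations. Let $s$ be the rank of $N|_W$. Since $N^2=0$, we have $s\le m/2$. Elimination in the basis of Lemma 2 gives a basis of $W$ consisting of:

- $s$ solutions with valuations at least the first $s$ entries of $(-2,0)$;
- $m-s$ solutions in $\ker N$ with valuations at least the first $m-s$ entries of $(4,6,6,8)$.

For $m=1,2,3,4$, the sum is therefore at least $4,2,8,8$.

If $m_1m_2=0$, the rows $x,y$ are dependent, so any two solutions in $W$ are parallel. By Lemma 2(2), none has an $a_1$-coefficient. For $m=2$ the sum then improves to at least $0+6=6$. For $m=4$ and $s\le1$ it is at least $0+4+6+6=16$. For $m=4$ and $s=2$, parallel solutions cannot have independent coefficients of $w^0$. We may thus take the first two valuations at least $0,2$, and those of their images under $N$ at least $6,8$. The sum is again at least $16$.

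These estimates give:

| $\{m_1,m_2\}$ | $\{1,0\}$ | $\{1,1\}$ | $\{2,0\}$ | $\{2,1\},\{3,0\}$ | $\{2,2\},\{3,1\}$ | $\{4,0\}$ |
|---|---|---|---|---|---|---|
| $A_0$ | 4 | 2 | 6 | 8 | 8 | 16 |
| $B_0$ | 3/4 | 3/2 | 3 | 27/4 | 15/2 | 27/2 |

Every column contradicts Lemma 3.

**Step 2: only two Lie algebras remain.** An irreducible subalgebra of $\mathfrak{sp}_8$ is semisimple, and $V$ is a tensor product of self-dual irreducible representations of its simple factors. By the tables of small representations [15, Sec. 1.2], the possible factors are:

- in dimension two, $\mathfrak{sl}_2$ (symplectic);
- in dimension four, $\mathfrak{sl}_2$ and $\mathfrak{sp}_4$ (both symplectic);
- in dimension eight, $\mathfrak{sl}_2$ and $\mathfrak{sp}_8$ (symplectic), and $\mathfrak{sl}_3,\mathfrak{so}_7,\mathfrak{so}_8$ (orthogonal).

A product of two symplectic representations is orthogonal. In the irreducible eight-dimensional representation of $\mathfrak{sl}_2$, a nonzero nilpotent element has a single Jordan block, whereas $N^2=0$. Hence $\mathfrak g=\mathfrak{sp}_8$, or $\mathfrak g=\mathfrak{sl}_2^{\oplus3}$ acting on $\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^2$.

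**Step 3: the tensor product is impossible.** Suppose it occurs. We apply Lemma 3 to its quartic invariant, Cayley's hyperdeterminant.

Write $N=N_1+N_2+N_3$, with nilpotent components in the three factors. Since $0=N^2=2\sum_{k<l}N_kN_l$, only one component is nonzero. Thus $V=\mathbb C^2\otimes Z$, with $Np_1=p_2$ for a basis $p_1,p_2$ of $\mathbb C^2$.

Define $z_k\in Z$ by $p_2\otimes z_k=b_k$. Then $p_1\otimes z_k-a_k\in\ker N$. Since $\ker N=\operatorname{im}N$ is isotropic,

$$s_{kl}:=\omega(p_1\otimes z_k,p_2\otimes z_l)=\omega(a_k,b_l).$$

This is the nondegenerate symmetric form on $Z$ preserved by the other two factors. Rescale it so that $s_{23}=1$, and let $(s^{kl})$ be its inverse. Writing $x(\cdot)$ for the radial component of a solution, put

$$T_{mn}=\sum_{k,l}s^{kl}\,x(p_m\otimes z_k)\,x(p_n\otimes z_l),\qquad h=T_{11}T_{22}-T_{12}^2 .$$

The function $h$ is the image of a $\mathfrak g$-invariant tensor in $\operatorname{Sym}^4V$, so it is fixed by $G^\circ$.

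By Lemma 2(3), $s^{kl}=0$ when $j_k+j_l<0$. When $j_k+j_l=0$, the only nonzero entries are $s^{14}=s^{41}=1/\tau$ and $s^{23}=s^{32}=1$. The leading terms at $w=0$ are therefore

$$T_{11}\sim\frac{1+\tau}{2\tau},\qquad T_{12}\sim-\frac c2w^6,\qquad T_{22}\sim-(1+\tau)c^2w^{12}.$$

Consequently

$$h\sim-c^2\left(\frac{(1+\tau)^2}{2\tau}+\frac14\right)w^{12},$$

and $h\ne0$ because $\tau\ge1$.

Every conjugate of $h$ also comes from a $\mathfrak g$-invariant quartic tensor. At each of $w=0,\infty$, the local $N$ lies in one $\mathfrak{sl}_2$ factor, and $\ker N$ is one of the two weight spaces of that factor. An invariant tensor has weight zero, so each of its monomials has two factors from $\ker N$. Its valuation is thus at least $4+4-2-2=4$. At the zeros of $\rho$, it is at least $4(-3/4)=-3$. This contradicts Lemma 3.

The three steps prove the following result.

**Theorem 1.** *For $0<e<1$, $\sigma\ge0$, and every admissible $\kappa$, Eq. (6) has differential Galois group $\mathrm{Sp}_8(\mathbb C)$ over $F_0$.*

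### 4.3 Order of the Equilibrium Strategies

Theorem 1 concerns the general solution of one mode. We must still show that no choice of terminal data makes the particular solution $P$ simpler. The next lemma is a form of the criterion in Refs. [9, 10].

**Lemma 4.** *If a finite subset of $E$ has order at most seven, the Lie algebra of the subgroup fixing it contains every subalgebra $\mathfrak s\subset\mathfrak g$ isomorphic to $\mathfrak{sp}_8$.*

*Proof.* Shrink the disc and enlarge each step of the chain by all conjugates or all solutions. Each step is then Picard-Vessiot, with group finite or contained in $\mathrm{GL}_7\ltimes\mathbb C^7$. No subalgebra of $\mathfrak{gl}_7\ltimes\mathbb C^7$ maps onto $\mathfrak{sp}_8$, since Levi's theorem would give a faithful seven-dimensional representation of $\mathfrak{sp}_8$.

Let $\mathfrak g_n$ be the Lie algebra of $\operatorname{Gal}(EF_n/F_n)$. If $\mathfrak s\subset\mathfrak g_n$, its map to $\mathfrak g_n/\mathfrak g_{n+1}$ therefore cannot be injective. As $\mathfrak s$ is simple, that map is zero. Induction completes the proof. ∎

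Now let $V,E,G$ refer to the sixteen-dimensional system (4). Suppose that Eq. (7) fails and that the nonzero eigenvalues of $K$ are admissible. Let $\mathcal P\subset V$ be the eight-dimensional space of in-plane solutions with $\Lambda=PX$. The state $(Y,Y')(f_f)$ maps $\mathcal P$ bijectively onto $\mathbb C^8$.

Assume that $P$ has order at most seven. By Lemma 4, $\mathcal P$ is invariant under every copy of $\mathfrak{sp}_8$ in $\mathfrak g$. We derive a contradiction in both possible cases.

**Distinct eigenvalues.** Write $V=V_\kappa\oplus V_{\hat\kappa}$ with $\kappa\neq0$. We first show that $\mathfrak g\supset\mathfrak{sp}(V_\kappa)\oplus0$.

If $\hat\kappa=0$, its mode is solvable by quadratures. A sufficiently high derived algebra of $\mathfrak g$ then acts trivially on $V_{\hat\kappa}$ and still maps onto $\mathfrak{sp}(V_\kappa)$.

If $\hat\kappa\ne0$, Theorem 1 and Goursat's lemma show that $\mathfrak g$ is either $\mathfrak{sp}_8\oplus\mathfrak{sp}_8$ or the graph of an automorphism. All automorphisms of $\mathfrak{sp}_8$ are inner, so a graph would make the two modes isomorphic $G^\circ$-modules. Suitable fundamental matrices would then differ by a matrix algebraic over $F_0$, and would have the same exponential factors. Lemma 1 excludes this.

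An eight-dimensional subspace invariant under $\mathfrak{sp}(V_\kappa)\oplus0$ must be $V_\kappa$ or $V_{\hat\kappa}$. The states $(Y,Y')(f_f)$ of a single mode span only four dimensions, so neither is $\mathcal P$.

**A repeated eigenvalue $\kappa\neq0$.** The matrix $K$ is not scalar, since it vanishes if both off-diagonal entries do. In a Jordan basis, Eq. (4) says that $Y_2+\varepsilon Y_1$ solves Eq. (6) with parameter $\kappa+\varepsilon$, where $\varepsilon^2=0$.

The group commutes with $\varepsilon$ and preserves the form (9) over $\mathbb C[\varepsilon]$. Thus $\mathfrak g\subset\mathfrak{sp}_8\ltimes\varepsilon\,\mathfrak{sp}_8$. By Theorem 1, $\mathfrak g$ maps onto $\mathfrak{sp}_8$, so the kernel is $0$ or $\varepsilon\,\mathfrak{sp}_8$. In either case $\mathfrak g$ is spanned by copies of $\mathfrak{sp}_8$. In the second case these can be taken as $\{H+\varepsilon[H_0,H]:H\in\mathfrak{sp}_8\}$, with $H_0\in\mathfrak{sp}_8$. Hence $\mathcal P$ is $G^\circ$-invariant.

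Let $h\ne0$ be the determinant of $(Y,Y')$ on a basis of $\mathcal P$. Formal bases of $V$ consist of the solutions $\varepsilon\xi$ and $\xi+\varepsilon\,\partial_\kappa\xi$, with $\xi$ from Lemma 1 or 2.

At a zero of $\rho$, the valuations of $Y_2,Y_2',Y_1,Y_1'$ are at least

$$(-\tfrac34,-\tfrac94,-\tfrac54,-\tfrac{11}4)\quad(\sigma=0),\qquad(0,-\tfrac32,-2,-\tfrac72)\quad(\sigma>0).$$

Each entry accounts for two rows, so we may take $B_0=14$.

At $w=0,\infty$, shifting the logarithm again gives $N\in\mathfrak g$ with $N^2=0$. Thus $\dim(\mathcal P\cap\ker N)\ge4$. All of $\ker N$ has valuation at least $4$, and a subspace of codimension two has valuation at least $6$. All of $V$ has valuation at least $-2$, and a subspace of codimension two containing $\ker N$ has valuation at least $0$. Therefore $\mathcal P$ has a basis with valuations at least

$$4,\ 4,\ 6,\ 6,\ 0,\ 0,\ -2,\ -2.$$

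The same holds for every $\gamma\mathcal P$, so we may take $A_0=16$. This contradicts Lemma 3.

It remains to check admissibility, which is automatic for $\sigma=0$. If $r_d\le r_a$ or $q_d\le q_a$, Eq. (5) gives $\operatorname{tr}K\ge0$ and $\det K\ge0$, so $K$ has no negative eigenvalue. Otherwise, since $m(e)$ is strictly increasing, admissibility fails for at most countably many $e$. Together with Section 3, this proves the main result.

**Theorem 2.** *Consider the game of Section 2.2, with any terminal weights and any horizon on which $P$ exists.*

1. *If $e=0$ or Eq. (7) holds, then $P$ and the equilibrium gains have order one.*
2. *If $0<e<1$ and Eq. (7) fails, they have order exactly eight, provided that $\sigma=0$, or $r_d\le r_a$, or $q_d\le q_a$.*
3. *If $\sigma>0$, $r_d>r_a$, and $q_d>q_a$, they have order exactly eight for all $e\in(0,1)$ outside an at most countable set determined by $\sigma K$.*

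*Remark 1:* For $0<e<1$, the bound also holds for the two-player game of Ref. [2] with an added running weight $qQ$, where $q>0$ and the pursuer's control weight $r_p$ is below the evader's weight $r_e$. Its in-plane equation is Eq. (6) with $\kappa=\beta^2q(1/r_p-1/r_e)>0$. Its Riccati solution defines a four-dimensional subspace, which cannot be $\mathfrak{sp}_8$-invariant. Setting $1/r_e=0$ gives the same result for LQ rendezvous.

### 4.4 Order of the Winning Conditions

The winning conditions of Ref. [4] test the signs of

$$g_1(f)=|R_a(f)|^2-R_1^2,\qquad g_2(f)=|r_{da}(f)|^2-R_2^2$$

along the equilibrium trajectory. Here $R_a,r_{da}$ are the position parts of $X_a,x_{da}$, and $R_1,R_2$ are the capture radii.

Assume that $K$ has two distinct admissible eigenvalues, which implies $q_aq_d>0$. Section 4.3 gives $G=\mathrm{Sp}_8\times\mathrm{Sp}_8$. Both off-diagonal entries of $K$ are nonzero, so its eigenvectors have no zero entry. If the in-plane initial state is nonzero, each of the two in-plane positions therefore has the form $\xi+\hat\xi$, where $\xi,\hat\xi$ solve the two mode equations and are not both zero.

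Suppose the corresponding $g_k$ has order at most seven. The out-of-plane motion has order at most four, so $h=(\xi+\hat\xi)\cdot(\xi+\hat\xi)$ has order at most seven. By Lemma 4, $h$ is fixed by $G$.

Since $\mathrm{Sp}_8$ is transitive on nonzero vectors, some element of $G$ doubles both $\xi$ and $\hat\xi$. Hence $h=4h$, so $h=0$. The position is real, so $\xi+\hat\xi=0$. Applying $(-I,I)\in G$ gives $\xi=\hat\xi=0$, a contradiction. With the upper bound of Section 3, we obtain the following.

**Theorem 3.** *Let $0<e<1$, and suppose that $K$ has two distinct admissible eigenvalues. For every initial state with a nonzero in-plane part, hovering or not, both $g_1$ and $g_2$ have order exactly eight.*

*Limitation:* These bounds concern exact finite formulas in the sense of Section 2.3. They do not restrict infinite series or numerical approximation. Anisotropic running weights, and weights that are constant in physical time rather than in the variables of Ref. [4], are not covered. We do not know whether any exceptional eccentricity in Theorem 2(3) actually occurs.

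## 5. Results and Discussion

This section applies the theorems to the example of Ref. [4]. No simulation is needed.

### 5.1 Effects of the Running Weights

That example has $e=0.1$, $r_a=5\times10^9$, $r_d=3\times10^9$, $S_a=I_6$, and $S_{da}=10^{-3}I_6$. Add running weights in the same proportion, with $Q=I_6$, $q_a=q>0$, and $q_d=10^{-3}q$. Then $P$ exists on every horizon, and

$$K=\frac{\beta^2q}{r_a}\begin{pmatrix}1&10^{-3}\\-1&\frac23\cdot10^{-3}\end{pmatrix}.$$

Its eigenvalues are approximately $0.9990$ and $0.00167$ times $\beta^2q/r_a$. They are distinct and positive. Hence the gains and both winning functions have order eight for every $q>0$, however small, although they are elementary at $q=0$.

If only the defender-attacker state is penalized along the way, then $q_a=0<q_d$. The gains still have order eight for these control weights. Raising $r_d$ to $5\times10^9$ lowers the order to one, and Eq. (8) gives the strategies.

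### 5.2 Effects of Eccentricity

For any fixed $q>0$ in the first example, the order is one at $e=0$ and eight at every $e\in(0,1)$. Eccentricity and running costs can therefore each be handled in closed form separately, but not together. No noncircular orbit in this example permits a reduction to Mathieu, Heun, or other second-order equations.

## 6. Conclusion

For constant isotropic running position weights on a noncircular elliptic orbit, the analytical TAD strategies of Ref. [4] extend by quadratures to exactly one further family. All other such weights require linear equations of order eight, and the modal reduction attains this bound. The same holds with proportional velocity weights, subject to the possible exceptional set in Theorem 2(3). When the two modes are distinct and admissible and the in-plane initial state is nonzero, the functions that decide the winner also have order eight.

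## Appendix A: Formal Solutions at the Zeros of $\rho$

Let $D=d/dt$ and $\theta=tD$. Dividing Eq. (6) by $\rho^6$ gives the operator

$$D^4+\left(\tfrac{12}t+O(1)\right)D^3+O(t^{-2})D^2+O(t^{-2})D+O(t^{-3})+\kappa\rho^{-6}(1-\sigma D^2).$$

The substitution $\xi=\exp(\int s)\,v$ replaces $D$ by $D+s$. We use

$$(D+s)^4=s^4+4s^3D+6s^2s'+\cdots,\qquad (D+s)^2=s^2+2sD+s'+D^2 .$$

In both cases below, the omitted terms carry at least one extra factor $1/(ts)$ relative to $s^3/t$.

**Case $\sigma=0$.** Choose $s^4=-\kappa\rho^{-6}$, so that $ts'/s=-3/2+O(t)$. Division by $s^3/t$ gives

$$(4\theta+3)v=t^{1/2}\mathcal Rv,$$

where $\mathcal R$ is a polynomial in $\theta$ with matrix coefficients in $\mathbb C[[t^{1/2}]]$. For each $v_0\in\mathbb C^2$, this determines $v=t^{-3/4}(v_0+v_1t^{1/2}+\cdots)$ recursively. The four choices of $s$ give eight independent solutions. Each derivative lowers the valuation by at most $3/2$.

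**Case $\sigma>0$.** Choose $s^2=\sigma\kappa\rho^{-6}$, so that $ts'/s=-3+O(t)$. The same division gives

$$(2\theta-3)v=t\,\mathcal Rv,$$

now with coefficients in $\mathbb C[[t]]$. The two choices of $s$ give four solutions with $v=t^{3/2}(v_0+\cdots)$. Each derivative lowers the valuation by at most $3$.

The only poles of $\rho^{-3}df$ are the zeros of $\rho$, and integration over $|w|=1$ shows that its residues are $\mp i\,m(e)$. Thus $\int s$ contains the term $\pm\delta\log t$.

The other four solutions are power series. Indeed, $\mathcal L\rho^6\mathcal L$ raises valuations by at least two, so

$$\xi''=\xi/\sigma+(\sigma\kappa)^{-1}\mathcal L\rho^6\mathcal L\xi$$

determines a formal series from arbitrary $\xi(0),\xi'(0)$.

In both cases, the recursions depend locally analytically on $\kappa\neq0$. Differentiating the exponential in $\kappa$ multiplies it by a constant times $\int s$, which has valuation $-1/2$ or $-2$. Finally, the leading coefficient of $\int s$ has fourth power, respectively square, equal to a fixed nonzero multiple of $\kappa$. This proves Lemma 1.

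## Appendix B: Formal Solutions at $w=0$

Use the coordinates $(x+iy,x-iy)$, whose coordinate vectors are $\epsilon_+,\epsilon_-$. With $\theta=w\,d/dw$,

$$\ell:=-\mathcal L=\ell_0(\theta)+\frac3{2\rho}\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad \ell_0(\theta)=\begin{pmatrix}\theta(\theta+2)&0\\0&\theta(\theta-2)\end{pmatrix},\qquad \frac1\rho=\frac{2w}e+O(w^2).$$

Equation (6) becomes

$$\ell\xi=-\rho^{-6}\eta,\qquad \ell\eta=\kappa(1+\sigma\theta^2)\xi. \tag{10}$$

The integral $L$ is holomorphic at $w=0$, so all solutions in Eq. (2) are meromorphic there. A leading coefficient at $w^j$ must lie in $\ker\ell_0(j)$, and these kernels have total dimension four. Hence $\ker\ell$ has a basis $\psi_k=w^{j_k}(\epsilon_k+O(w))$. Moreover,

$$\ell(\psi_k\log w)=w^{j_k}(d_k\epsilon_k+O(w)),\qquad(d_1,d_2,d_3,d_4)=(-2,2,-2,2).$$

**The basis.** Insert $\xi=\psi_k$ in the second equation of (10) and solve term by term. Nonresonant terms are removed using $\ell_0(j)$, and resonant terms using multiples of $\psi_l\log w$. The resulting $\eta$ has valuation at least $j_k$ and is linear in $\log w$. The coefficient of $\log w$ is a solution of $\ell\chi_k=0$ with

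$$\chi_k=\frac{\kappa(1+\sigma j_k^2)}{d_k}\,w^{j_k}(\epsilon_k+O(w)).$$

Now correct $\xi$ and $\eta$ alternately using Eq. (10). Every further right-hand side has valuation at least $4$, where $\ell_0$ is invertible, so no higher power of $\log w$ appears. Each cycle raises the valuation by six. The process therefore converges formally to a solution $a_k$, with coefficients polynomial in $\kappa$.

The coefficient $b_k$ of $\log w$ in $a_k$ is also a solution, and its $\eta$-component is $\chi_k+O(w^{j_k+6})$. On $\epsilon_k$, the matrix $\ell_0(j_k+6)$ has eigenvalues $24,48,24,48$ for $k=1,2,3,4$. The first equation of (10) then gives the stated $c_k$, with $c=-\kappa(2/e)^6/96$. The leading terms show that the eight solutions are independent.

**Property 1.** For constant $s$, the substitution $\log w\mapsto\log w+s$ is a differential automorphism over $F_0$. It acts on solutions as $\exp(sN)$.

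**Property 2.** Normalize the $a_1$-coefficient of $\xi$ to one. The $w^{-1}$ term in the second component of $\ell\psi_1=0$ gives

$$\psi_1=\left(w^{-2}+O(w^{-1}),\ -w^{-1}/e+O(1)\right).$$

The logarithm-free part of $\xi$ has this form. So does $\chi_1$, up to a nonzero factor. Write

$$N\xi=b_1+O(w^6)=\left(\alpha w^4+O(w^5),\ \hat\alpha w^5+O(w^6)\right),\qquad\alpha\ne0.$$

In $\ell b_1=-\rho^{-6}\chi_1+O(w^{10})$, the first component has leading coefficient $24\alpha$. The second component then gives $15\hat\alpha+3\alpha/e=-24\alpha/e$, so $\hat\alpha=-9\alpha/(5e)$. The logarithm cancels from the determinant, and in these coordinates

$$\det(\xi,N\xi)=\left(\hat\alpha+\frac\alpha e\right)w^3+O(w^4)=-\frac{4\alpha}{5e}w^3+O(w^4)\neq0 .$$

**Property 3.** By Eq. (9), $\omega(a_k,b_l)-[\psi_k,\chi_l]$ has valuation at least $j_k+j_l+6>0$. It is constant, so it vanishes. The constant $[\psi_k,\chi_l]$ is likewise zero if $j_k+j_l>0$. If $j_k+j_l=0$, then $\Omega\epsilon_\pm=\pm i\epsilon_\pm$ gives

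$$[\psi_k,\chi_l]=i\,d_l\,\frac{\kappa(1+\sigma j_l^2)}{d_l}\,\epsilon_k\cdot\epsilon_l=i\kappa(1+\sigma j_l^2)\,\epsilon_k\cdot\epsilon_l .$$

Since $\epsilon_\pm\cdot\epsilon_\pm=0$ and $\epsilon_+\cdot\epsilon_-=1/2$, this proves Lemma 2.

## References

[1] P. Sengupta and S. R. Vadali, "Analytical Solution for Power-Limited Optimal Rendezvous near an Elliptic Orbit," *J. Optim. Theory Appl.* 138 (2008), 115–137.

[2] S. Fu, S. Gong, and P. Shi, "Analytical Pursuit-Evasion Game Strategy in Arbitrary Keplerian Reference Orbits," arXiv:2411.15912.

[3] Y. Li, X. Liang, and Z. Dang, "Nash-Equilibrium Strategies of Orbital Target-Attacker-Defender Game with a Non-Maneuvering Target," *Chinese J. Aeronautics* 37 (2024).

[4] S. Fu, S. Gong, D. Wu, and P. Shi, "Analytical Strategies and Winning Conditions for Elliptic-Orbit Target-Attacker-Defender Game," arXiv:2503.14252.

[5] Y. Drucker and V. Shaferman, "Low-Thrust Orbital Differential Games with Speed Constraint Enforcement Using Cost Weighting," arXiv:2606.17594.

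[6] A. Weiss, I. Kolmanovsky, M. Baldwin, R. S. Erwin, and D. S. Bernstein, "Forward-Integration Riccati-Based Feedback Control for Spacecraft Rendezvous Maneuvers on Elliptic Orbits," *IEEE Conf. Decision and Control*, 2012.

[7] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations*, Springer, 2003.

[8] M. Orieux, J.-B. Caillau, T. Combot, and J. Féjoz, "Non-Integrability of the Minimum-Time Kepler Problem," arXiv:1801.04198.

[9] M. F. Singer, "Solving Homogeneous Linear Differential Equations in Terms of Second Order Linear Differential Equations," *Amer. J. Math.* 107 (1985).

[10] K. A. Nguyen, "On d-Solvability for Linear Differential Equations," *J. Symbolic Comput.* 44 (2009).

[11] M. F. Singer and F. Ulmer, "Necessary Conditions for Liouvillian Solutions of (Third Order) Linear Differential Equations," *Appl. Algebra Engrg. Comm. Comput.* 6 (1995).

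[12] D. Boucher and J.-A. Weil, "Application of J.-J. Morales and J.-P. Ramis' Theorem to Test the Non-Complete Integrability of the Planar Three-Body Problem," in *From Combinatorics to Dynamical Systems*, de Gruyter, 2003.

[13] N. M. Katz, *Exponential Sums and Differential Equations*, Princeton University Press, 1990.

[14] K. Yamanaka and F. Ankersen, "New State Transition Matrix for Relative Motion on an Arbitrary Elliptical Orbit," *J. Guid. Control Dyn.* 25 (2002), 60–66.

[15] K. A. Nguyen and M. van der Put, "Solving Linear Differential Equations," arXiv:0810.4039.
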